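# Approximability of the Delay Constrained Routing Problem: A Square-Root Algorithm and Almost Polynomial Hardness

Claude

*Autonomous unpublished manuscript*

We study the problem of routing a demand through a digraph with $n$ nodes and $m$ arcs so as to minimize the largest Kleinrock (M/M/1) delay of an active path. We assume that at least $m-n+2$ paths are allowed; for smaller limits $k\ge2$, finding a feasible routing is already NP-hard. We give a polynomial algorithm with ratio $20\sqrt m$. It routes the whole demand, for arbitrary capacities and any feasible load, and it also handles several commodities when their paths are not limited. We then prove that, unless P = NP, the ratio $m^{1/(\log\log m)^c}$ cannot be achieved for some constant $c$, even for one commodity in an acyclic digraph. For one commodity with polynomially bounded integer data, the best possible ratio is $\Theta(\log m)$ unless P = NP.

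**Keywords:** end-to-end delay; Kleinrock function; approximation algorithm; potential function; hardness of approximation

## 1. INTRODUCTION

This paper deals with a question of Truffot, Duhamel, and Mahey [16]: how small an end-to-end delay can be promised to all the traffic of a given demand? Their model, $k$-DCRP, minimizes the largest Kleinrock delay over at most $k$ active paths, and they treat it by branch-and-price. In their experiments, the much cheaper minimization of the average delay [9], followed by a post-optimization, came close to the same values. It is natural to ask whether this method, or any fast method, comes close on every network.

The model contains two difficulties. The first is the limit on the number of paths, introduced by Baier et al. [3]. Koch and Spenke [12] showed that the maximum $k$-splittable flow problem is NP-hard for $2\le k\le m-n+1$. In that range no approximation ratio is possible for $k$-DCRP unless P = NP, while $k=1$ is a shortest path problem. We therefore study the remaining range $k\ge m-n+2$. It isolates the second difficulty, which is that the delay of a path is constrained only when the path is used.

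Ben-Ameur and Ouorou [5] proved weak NP-hardness for routing several commodities under such constraints. Ben-Ameur et al. [4] recently proved strong NP-hardness for three commodities with common endpoints and different delay bounds, and gave an approximation algorithm for maximizing throughput. For one commodity, Correa et al. [6] proved NP-hardness with linear delays and APX-hardness with general ones. Their approximation ratios depend on the steepness of the delay functions, which is unbounded for Kleinrock's function near saturation. Liu et al. [13] obtain the ratio $1/\epsilon$ by giving up a fraction $\epsilon$ of the demand. When the whole demand must be routed, the best ratio known to us that is independent of the numerical data is Roughgarden's bound $n-1$ for the equilibrium flow [15]. We know of no earlier result excluding a constant ratio for Kleinrock delays.

We make two main contributions. The first is a polynomial algorithm with ratio $20\sqrt m$ (Theorem 1). This improves on $n-1$ whenever $m=o(n^2)$, and it is $O(\sqrt n)$ on sparse networks. The second is a lower bound for a single commodity (Theorem 2). Unless P = NP, the best ratio is at least almost polynomial in $m$, and at least logarithmic when the capacities are small integers. The logarithmic bound is tight. Hence, unless P = NP, no polynomial method comes within a constant factor of the optimum on every network.

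Section 2 states the model. Section 3 presents the algorithm, which alternates between maximizing a concave potential and discarding long paths. Section 4 gives the lower bounds. The longer proofs are in the appendices.

## 2. MATHEMATICAL FORMULATION

Let $G=(V,A)$ be a weakly connected digraph with $n$ nodes, $m$ arcs, and capacities $u_a>0$. There are $\kappa$ commodities, each with an origin, a different destination, and a positive demand. For $\kappa=1$ we write these as $s$, $t$, and $d$. All data are rational and written in binary.

A *routing* $f$ splits each demand among elementary paths so that the total load $x_a$ of each arc is less than $u_a$. The *residual* of the arc is $r_a=u_a-x_a$. With $\lambda>0$ the mean packet size, the problem is

$$
\text{(DCRP)}\qquad \theta^*=\min_f\ \max_{p:\,f_p>0}\ \sum_{a\in p}\frac{\lambda}{u_a-x_a}. \tag{1}
$$

We assume that a routing exists, which can be tested by linear programming.

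For positive integer lengths $w_a$ and an integer $T$, let $X(w,T)$ be the set of load vectors obtained by sending all demands along walks of $w$-length at most $T$, ignoring capacities. The following description is standard for length-bounded flows (see [2]).

**Property 1.** *The set $X(w,T)$ is the projection of a polytope whose description is polynomial in $T$ and the input size. From $x\in X(w,T)$ with $x<u$, one can compute within the same bound a routing with loads at most $x$ whose paths have $w$-length at most $T$. It uses at most $m+\kappa$ paths, and at most $m-n+2$ if $\kappa=1$.*

**Proof.** Take nodes $(v,i)$ for $0\le i\le T$, and arcs from $(v,i)$ to $(v',i+w_a)$ for $a=(v,v')$. Send each demand from copy $0$ of its origin to the copies of its destination. These flows project onto $X(w,T)$. Decompose one into paths, project the paths to $G$, and remove their cycles. Carathéodory's theorem reduces the number of paths to $m+\kappa$ without changing loads or demands. For $\kappa=1$, the path vectors lie in the space of $(s,t)$-flows, which has dimension $m-n+2$. ∎

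The same use of Carathéodory's theorem shows that (1) coincides with $k$-DCRP when $\kappa=1$ and $k\ge m-n+2$.

Given a trial value $\theta$, we *normalize* the instance. We multiply capacities and demands by $\theta/\lambda$ and set $\lambda=1$, which divides all delays by $\theta$. We then delete the arcs with $u_a<1$, keeping $n$ and $m$ for the original counts. If $\theta\ge\theta^*$, an optimal routing $f^*$ avoids the deleted arcs. Its loads $x^*$ and residuals $r^*$ satisfy

$$
r^*_a\ge1\quad\text{for every remaining arc }a,\qquad \sum_{a\in p}\frac1{r^*_a}\le1\quad\text{if }f^*_p>0. \tag{2}
$$

We try $\theta=2^j\lambda/\max_a u_a$ for $j=0,1,\dots$ until a trial succeeds. The first value is below $\theta^*$. So a procedure that succeeds whenever $\theta\ge\theta^*$ stops at some $\theta\le2\theta^*$. The number of trials is polynomial. Indeed, the largest achievable value $\rho$ of $\min_a r_a$ is the optimum of a linear program, and $\theta^*\le n\lambda/\rho$.

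## 3. A POTENTIAL FUNCTION STRATEGY TO APPROXIMATE DCRP

If the active paths of $f^*$ were known, the problem would be convex. We do not identify them. Instead we compute arc lengths under which all of them are fairly short, and we restrict the search to short paths.

### 3.1. The Potential Function

Let $\varphi$ be the concave piecewise linear function on $(0,\infty)$ that interpolates $\log_2$ at the integer powers of two, and put

$$
\Phi(x)=\sum_a\varphi(u_a-x_a). \tag{3}
$$

With the exact logarithm, a maximizer would have proportionally fair residuals in the sense of Kelly [11]. Part (a) below is his inequality up to a factor two. We use the interpolation so that every step is a linear program.

**Proposition 1.** *Let $x$ maximize $\Phi$ over a convex set $Q$ of vectors with positive residuals, and let $x'\in Q$. Denote their residuals by $r$ and $r'$.*

*(a) We have $\sum_a r'_a/r_a\le2m$.*

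*(b) If $r'_b\le r_b/4$ for some arc $b$, then $\Phi(x')\le\Phi(x)-1/2$.*

The proof is in Appendix A.

### 3.2. A Valid Restriction on the Paths

**Proposition 2.** *Suppose that (2) holds. Let $Q\subseteq\{x: x_a\le u_a-1\ \forall a\}$ be a convex set containing $x^*$, and let $r$ be the residuals of a maximizer of $\Phi$ over $Q$. Then every active path $p$ of $f^*$ satisfies $\sum_{a\in p}1/r_a\le\sqrt{2m}$.*

**Proof.** We use $r_a\ge1$, then the Cauchy–Schwarz inequality, and finally Proposition 1(a) with (2):

$$
\sum_{a\in p}\frac1{r_a}\le\sum_{a\in p}\frac1{\sqrt{r_a}}
\le\Big(\sum_{a\in p}\frac{r^*_a}{r_a}\Big)^{1/2}\Big(\sum_{a\in p}\frac1{r^*_a}\Big)^{1/2}\le\sqrt{2m}.\qquad∎
$$

Set

$$
w_a=\lceil n/r_a\rceil,\qquad T=\lfloor n(\sqrt{2m}+1)\rfloor. \tag{4}
$$

An elementary path has at most $n-1$ arcs, so Proposition 2 gives $x^*\in X(w,T)$. This is a convex constraint that we can write down and that the unknown optimum satisfies.

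### 3.3. Recovering a Routing

The maximizer itself need not decompose into short paths. We therefore add the new constraint and maximize again, as in analytic center cutting plane methods [10]. The new point decomposes into paths that were short for the old residuals. Either these paths are still short, or some residual has dropped sharply and the potential has decreased.

**Algorithm 1** (one trial, on the normalized instance)

> Let $Q_0=\{x\in X(\mathbf 1,T): x_a\le u_a-1\ \forall a\}$.
>
> For $i=0,1,2,\dots$:
>
> 1. If $Q_i$ is empty, reject the trial value.
> 2. Compute a maximizer $x^i$ of $\Phi$ over $Q_i$, with residuals $r^i$.
> 3. If $i\ge1$ and $r^i_a>r^{i-1}_a/4$ for all $a$, return the routing that Property 1 extracts from $x^i\in X(w^{i-1},T)$.
> 4. Set $w^i_a=\lceil n/r^i_a\rceil$ and $Q_{i+1}=Q_i\cap X(w^i,T)$.

**Theorem 1.** *For any number $\kappa$ of commodities, one can compute in polynomial time a routing of all demands with maximal delay at most*

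$$
8(\sqrt{2m}+1)\,\theta^*\le20\sqrt m\,\theta^*.
$$

*It uses at most $m+\kappa$ paths, and at most $m-n+2$ if $\kappa=1$.*

**Proof.** If $\theta\ge\theta^*$, then $x^*\in Q_0$ by (2). By Section 3.2 and induction, $x^*\in Q_i$ for all $i$. Such a trial is never rejected.

Let $\bar u$ be the largest normalized capacity. On $Q_0$ we have $0\le\Phi\le m\log_2\bar u$. If the test in step 3 fails for some $i\ge1$, Proposition 1(b) applied to $Q_{i-1}$ gives $\Phi(x^i)\le\Phi(x^{i-1})-1/2$. Every trial therefore ends within $2m\log_2\bar u+2$ iterations.

On $[1,\bar u]$, the function $\varphi$ is a minimum of $O(1+\log\bar u)$ affine functions. By Property 1, step 2 is thus a linear program of polynomial size. Earlier solutions enter it only through the integers $w^i_a\le n$, so the coefficients do not grow.

The returned routing has loads at most $x^i$. Each of its paths has normalized delay at most

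$$
\sum_{a\in p}\frac1{r^i_a}\le\sum_{a\in p}\frac4{r^{i-1}_a}\le\frac4n\sum_{a\in p}w^{i-1}_a\le4(\sqrt{2m}+1).
$$

The first successful trial has $\theta\le2\theta^*$, which gives the ratio. ∎

### 3.4. Small Capacities

For one commodity, a different linear program gives a ratio that depends on the data. We include it to show that the logarithmic lower bound of the next section is sharp.

**Proposition 3.** *For one commodity with an integer demand and integer capacities at most $U$, a routing with maximal delay $O(\log(2mU))\,\theta^*$ on at most $m-n+2$ paths can be computed in polynomial time.*

The proof is in Appendix B.

## 4. INAPPROXIMABILITY RESULTS

**Theorem 2.** *There are constants $c_1,c_2>0$ for which the following holds for one commodity in an acyclic digraph, with integer data and $\lambda=1$.*

*(a) It is NP-hard to approximate $\theta^*$ within $m^{1/(\log\log m)^{c_1}}$.*

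*(b) It is NP-hard to approximate $\theta^*$ within $c_2\log m$, even if all capacities are at most $m$.*

Both statements apply to $k$-DCRP with $k\ge m-n+2$. Together with Proposition 3, part (b) gives the following.

**Corollary 1.** *Unless P = NP, the best polynomial-time ratio for one commodity with polynomially bounded integer data is $\Theta(\log m)$.*

With a single commodity, traffic may change paths wherever two paths meet, so it is hard to force any of it onto a long path. We use parallel *lines* that no path can move between. They interact only by competing for exits to $t$. The flow along each line decreases at least geometrically. This lets the traffic that travels far stay on a few fast branches, if such branches can be chosen consistently.

### 4.1. The Network

A *$q$-ary system* $\Gamma$ is a list of constraints. Each names $q$ distinct variables in order and lists the allowed $q$-tuples of values. We write $\operatorname{val}(\Gamma)$ for the largest fraction of constraints that one assignment satisfies.

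Let $\Gamma_1,\dots,\Gamma_D$ be $q$-ary systems with $M$ constraints each. Every constraint of $\Gamma_j$ lists exactly $R_j\ge1$ tuples, possibly with repetitions. The network is made of three kinds of pieces.

- A *gate* is an arc $e$ with a nominal value $\nu(e)\ge0$ and capacity $\nu(e)+\tau$.
- A *segment* is a path of $W$ arcs of equal capacity.
- A *drain* is an arc of capacity $B+\tau$.

Let $K$ be the number of gates in the construction below. It does not depend on the following parameters:

$$
\tau=(q+1)D+2,\qquad E=\tau K,\qquad W=3KE,\qquad B=D^2W, \tag{5}
$$

$$
F_0=B,\qquad F_i=\sum_{j=1}^{i}R_j\,(F_{i-j}+qB)\quad(1\le i\le D),\qquad d=MF_D. \tag{6}
$$

**Lines.** For each $l=1,\dots,M$ there is a line with hubs $v^l_D=s,\ v^l_{D-1},\dots,v^l_0$. *Stage* $i$ of the line leads from $v^l_i$ to $v^l_{i-1}$. For each *tier* $j=1,\dots,i$, the stage contains one *branch* for each tuple listed by constraint $l$ of $\Gamma_j$. A branch is a path

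$$
e_0,\ \sigma_1,\ e_1,\ \dots,\ \sigma_q,\ e_q
$$

with new inner nodes. Here $e_h$ is a gate with $\nu(e_h)=F_{i-j}+(q-h)B$, and $\sigma_h$ is a segment of capacity $\nu(e_{h-1})+W$. The segment $\sigma_h$ has *position* $h$. It is labeled with the $h$th variable of the constraint and the $h$th value of the tuple.

The nominal values entering stage $i$ of a line sum to $F_i$. Each hub other than $s$ also has a gate to $t$, whose nominal value balances the nominal values at that hub. This value is nonnegative, since for $1\le i<D$ tier 1 alone brings $R_1F_i$ to $v^l_i$.

**Collectors.** A *group* consists of all segments, over all lines, with the same stage, tier, position, and variable. Within a group, the segments with the same value form a *chain*, in an arbitrary order. Each segment has a *front drain* leaving its first node and a *rear drain* leaving its last node.

Drains end in new nodes called *collectors*. The only arc leaving a collector is a gate to $t$. A group of tier $j$ with $\gamma\ge1$ chains has the following collectors.

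| Collector | Drains received | Nominal value of its gate |
|---|---|---|
| One initial collector | The front drain of the first segment of every chain | $j^2W$ |
| One for each pair of consecutive segments in a chain | The rear drain of the earlier segment and the front drain of the later one | $B$ |
| One final collector | The rear drain of the last segment of every chain | $\gamma B-j^2W$ |

The digraph is acyclic. With $R=\max_jR_j$, we have $K=O(qMD^2R)$ and $m=O(KW)$. The $F_i$ are nondecreasing and $F_i\le(q+1)DR\,F_{i-1}$, so they have polynomially many bits. The construction takes time polynomial in $q$, $M$, $D$, and $R$.

### 4.2. Feasible Flows

Select one chain in each group. For a segment of tier $j$, put $y=j^2W$ if its chain is selected and $y=0$ otherwise. Send $y$ through its front drain and $B-y$ through its rear drain. Give each gate its nominal value, and give the segment $\sigma_h$ the load $\nu(e_{h-1})-y$.

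Flow is conserved on the branches because $\nu(e_{h-1})-\nu(e_h)=B$. It is conserved at hubs and collectors by the choice of the nominal values. We call this flow of value $d$ a *canonical flow*. Its gates and drains have residual at least $\tau$. A segment has delay $W/(W+y)$, which is $1/(1+j^2)$ in a selected chain and $1$ otherwise. In particular the instance is feasible.

The next two properties constrain all routings.

**Property 2.** *In every routing, $|x_e-\nu(e)|\le E$ for every gate $e$.*

**Proof.** Fix a stage $i$ and $0\le h\le q$. Let $S$ contain $s$, all nodes of stages above $i$ with their hubs and collectors, and the segments of stage $i$ in positions at most $h$ with their collectors. No arc enters $S$, and only gates leave it. The same holds for $V\setminus\{t\}$. Every gate leaves one of these sets.

The loads on such a cut sum to $d$. So do the nominal values, as a canonical flow shows. No load exceeds its nominal value by more than $\tau$, so none falls short of it by more than $\tau K$. ∎

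**Property 3.** *In every routing, a group of tier $j$ has at most $j^2$ chains that contain a segment of delay at most $1/4$.*

**Proof.** Let $y_1,y_2,\dots$ be the loads of the front drains along a chain. By Property 2, the two drains of a segment together carry at least $B-2E$. The collector between segments $b$ and $b+1$ receives at most $B+E$. Hence

$$
(B-2E-y_b)+y_{b+1}\le B+E,\qquad\text{that is,}\qquad y_{b+1}\le y_b+3E.
$$

A chain has at most $K$ segments. Using Property 2 again, segment $b$ has residual at most

$$
W+E+y_b\le W+E+3E(K-1)+y_1\le2W+y_1.
$$

A delay of at most $1/4$ requires a residual of at least $4W$, and thus $y_1\ge2W$. The initial collector receives the amounts $y_1$ of all chains, and their sum is at most $j^2W+E\le2j^2W$. ∎

### 4.3. The Gap

**Proposition 4.** *For the network of Section 4.1:*

*(a) if every $\Gamma_j$ is satisfiable, then $\theta^*\le4q$;*

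*(b) if*

$$
\operatorname{val}(\Gamma_j)\le\frac1{4j^2\,(qj^2)^q}\qquad\text{for }j=1,\dots,D, \tag{7}
$$

*then $\theta^*>D/8$.*

The proof is in Appendix C. In case (a), traffic that leaves the line $j$ stages later travels in tier $j$, so its delays form a convergent series. In case (b), some line is slow in half of its stages. The gap is $D/(32q)$, and Appendix D derives Theorem 2 from it.

## 5. CONCLUSION

When the path limit does not obstruct feasibility, the best guaranteed Kleinrock delay can be approximated within $O(\sqrt m)$ at any load. The algorithm works because one maximization of the potential makes all the paths of an unknown optimum short at once. Unless P = NP, no polylogarithmic ratio is possible in general. For one commodity with polynomially bounded integer data, the right ratio is then logarithmic.

For general capacities, a gap remains between $m^{1/(\log\log m)^{O(1)}}$ and $\sqrt m$. We also leave open whether a ratio $o(n)$ is possible on dense digraphs.

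## APPENDIX A. PROOF OF PROPOSITION 1

The slope of $\varphi$ on $[2^i,2^{i+1}]$ is $2^{-i}$. So each one-sided slope $g$ at a point $z$ satisfies $1\le gz\le2$. Moreover $\varphi(2z)=\varphi(z)+1$.

Let $g_a$ be the slope at $r_a$ on the side of $r'_a$, taking either side if $r'_a=r_a$. The derivative of $\Phi$ at $x$ in the direction $x'-x$ is nonpositive, that is,

$$
\sum_ag_a(r'_a-r_a)\le0. \tag{8}
$$

Therefore $\sum_ar'_a/r_a\le\sum_ag_ar'_a\le\sum_ag_ar_a\le2m$, which is (a).

For (b), define $\eta_a(z)=\varphi(r_a)+g_a(z-r_a)-\varphi(z)$. This function is convex, nonnegative, and zero at $r_a$, so it is nonincreasing on $(0,r_a]$. By (8),

$$
\Phi(x)-\Phi(x')\ge\sum_a\eta_a(r'_a)\ge\eta_b(r_b/4)=2-\tfrac34\,g_br_b\ge\tfrac12.\qquad∎
$$

## APPENDIX B. PROOF OF PROPOSITION 3

Normalize for a trial value $\theta$, and delete the arcs entering $s$ or leaving $t$.

**Linearization.** Let $\psi_a(x)=x/(u_a-x)$. Let $\hat\psi_a$ be the maximum of its tangents at the points with residual $\rho=2^{-i}u_a\ge1$, for $i=0,1,\dots$. Then

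$$
\psi_a/2\le\hat\psi_a\le\psi_a\qquad\text{on }[0,u_a-1]. \tag{9}
$$

The upper bound is convexity. For the lower bound, put $r=u_a-x$ and choose such a $\rho$ with $r\le\rho<2r$. The tangent has value $u_a(2\rho-r)/\rho^2-1$ at $x$. If $\rho=u_a$, this equals $x/u_a\ge\psi_a(x)/2$. Otherwise $u_a/r\ge2$, and the value is at least $3u_a/(4r)-1\ge(u_a/r-1)/2$.

**The linear program.** Take two copies of $V$. An arc $a=(v,v')$ has three images: $(v,1)\to(v',1)$, $(v,1)\to(v',2)$, and $(v,2)\to(v',2)$. Denote their flows by $y_a$, $g_a$, and $z_a$. We ask for a flow of value $d$ from $(s,1)$ to $(t,2)$ with

$$
x_a=y_a+g_a+z_a\le u_a-1,\qquad g_a\ge\hat\psi_a(x_a). \tag{10}
$$

This is feasible if $\theta\ge\theta^*$. Let the flow of each active path of $f^*$ change copies on its arcs in proportion to $1/r^*_a$. By (2), this gives $g_a\ge x^*_a/r^*_a$.

**Decomposition.** Take any solution of (10), and give the images of $a$ the length $1/r_a\le1$. Run a random walk from $(s,1)$ that chooses outgoing arcs in proportion to their flows. By induction on the number of steps, $d$ times the expected number of traversals of an arc is at most its flow. So the walk reaches $(t,2)$ almost surely, and $d$ times its distribution is a flow on walks with loads at most $x$.

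Suppose that the walk is in copy 1 and takes an image of $a$. By (9) and (10), it stays in copy 1 with conditional probability

$$
\frac{y_a}{y_a+g_a}\le1-\frac{g_a}{x_a}\le e^{-1/(2r_a)}.
$$

Let $\ell$ be the length traveled. The variable equal to $e^{\ell/2}$ in copy 1 and to $0$ afterwards is then a nonnegative supermartingale. Hence the part of the walk in copy 1 has length at least $L$ with probability at most $e^{-L/2}$.

The probability of a complete walk is the product of its arc flows, divided by $d$ and by the throughput at each visit to an inner node. This expression is the same for the backward walk from $(t,2)$. So the same bound holds for the part in copy 2.

Take $L=2\lceil\log_2(4d+4)\rceil$. Discard the walks longer than $2L+1$, project the others to $G$, and remove their cycles. The remaining value $d'$ is positive, and $d-d'\le2de^{-L/2}\le1/2$. Each load is at most $\min(x_a,d')$. Scaling by $d/d'$ thus restores the demand with loads at most $x_a+1/2$.

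With $w_a=\lceil n/r_a\rceil$, the set $X(w,n(2L+2))$ therefore contains a vector with entries at most $x_a+1/2$. We find one by linear programming and apply Property 1. The residuals are at least $r_a/2$, so the normalized delay is at most $4L+4$.

**The ratio.** The first feasible trial has $\theta\le2\theta^*$. In the original units, the ratio is therefore $O(\log(2+d\theta^*/\lambda))$. For integer data, the maximum flow value $F$ satisfies $d+1\le F\le mU$. Scaling a maximum flow by $d/F$ leaves residuals at least $1/F$. Hence $\theta^*\le n\lambda F$ and $d\theta^*/\lambda\le nm^2U^2$. ∎

## APPENDIX C. PROOF OF PROPOSITION 4

**(a)** Fix a satisfying assignment of each $\Gamma_j$. In each group, select the chain of the assigned value, and take the resulting canonical flow. We decompose it one line at a time, omitting the index of the line.

Let $b(i,j)$ be a branch of stage $i$ and tier $j$ whose tuple agrees with the assignment. Each of its $q$ segments has delay $1/(1+j^2)$, and each of its arcs carries at least $F_{i-j}$.

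Put $\Delta_1=F_1$ and $\Delta_i=F_i-F_{i-1}$ for $i\ge2$. For each $i=1,\dots,D$, send $\Delta_i$ from $s$ to $v_i$ through the branches

$$
b(D,D-i),\ \dots,\ b(i+2,2),\ b(i+1,1).
$$

The branch $b(i+j,j)$ is used only for this index $i$. It receives $\Delta_i\le F_i$, which is within its canonical load.

The amount sent across stage $i$ in this way is $F_{i-1}$ if $i\ge2$, and $0$ if $i=1$. What remains of the canonical flow in that stage is a flow of value $\Delta_i$ out of $v_i$. It fills the drains of the stage, and it brings to $v_{i-1}$ exactly the nominal value of the gate from $v_{i-1}$ to $t$. So it decomposes into paths from $v_i$ to $t$ that each meet one branch. Append these paths to the $\Delta_i$ units sent to $v_i$. Over all $i$ and all lines, this decomposes the canonical flow.

Each resulting path has at most $(q+1)D+2=\tau$ gates and drains, which contribute at most $1$ to its delay. The segments of its last stage contribute at most $q$. The earlier segments contribute at most $q\sum_{j\ge1}1/(1+j^2)<2q$. The total is at most $4q$.

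**(b)** Fix a routing. Call a segment *fast* if its delay is at most $1/4$, and a branch fast if all its segments are. We use the usual random choice from short lists of labels, as in [1].

Fix a stage $i$ and a tier $j\le i$. For each variable of $\Gamma_j$, list the values that appear with it on fast segments of this stage and tier. The variable has at most $q$ groups there, so by Property 3 its list has at most $qj^2$ values. Choose a value for each variable independently and uniformly from its list, or arbitrarily if the list is empty.

If line $l$ has a fast branch in this stage and tier, then constraint $l$ is satisfied with probability at least $(qj^2)^{-q}$. By (7), the fraction of such lines is at most

$$
(qj^2)^q\operatorname{val}(\Gamma_j)\le\frac1{4j^2}.
$$

Since $\sum_j1/(4j^2)<1/2$, in every stage more than half of the lines have no fast branch at all. By averaging, some line $l$ has no fast branch in at least $D/2$ stages.

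By Property 2, a gate entering $v^l_0$ carries at least $F_0-E>0$. So some active path visits $v^l_0$. Collectors lead only to $t$, and hence this path traverses a complete branch of line $l$ in every stage. Its delay exceeds $(D/2)(1/4)=D/8$. ∎

## APPENDIX D. PROOF OF THEOREM 2

Start from a 3SAT formula of large size $N$. We use three published results. In the first two, a satisfiable formula gives a satisfiable system, and the stated bound on the value holds for unsatisfiable formulas. A *projection game* is a bipartite binary system in which the first value of an allowed pair determines the second.

1. Dinur, Harsha, and Kindler [7, Theorem 5.1]: for some constant $\alpha$, one can construct in polynomial time a $q$-ary system with $2\le q=O(\log\log N)$ and value at most $\delta=N^{-1/(\log\log N)^\alpha}$. Its alphabet has at most polynomial size and the first value of an allowed tuple determines the others. So each constraint allows polynomially many tuples.
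2. Moshkovitz and Raz [14]: for some integer constant $\beta\ge1$ and every $\epsilon\le1/8$, one can construct a projection game with alphabet size at most $\exp(\epsilon^{-\beta})$ and value at most $\epsilon$. The time is polynomial in $N$ and this alphabet bound.
3. Dinur and Steurer [8, Corollary 1.3]: the $b$-fold parallel repetition of a projection game of value at most $\epsilon$ has value at most $(4\epsilon)^{b/4}$.

If some constraint allows no tuple, the formula is unsatisfiable and there is nothing to decide. Otherwise we repeat tuples so that the lists within each system have equal length.

**(a)** Let every $\Gamma_j$ be the system of result 1, and take $D=\lfloor\delta^{-1/(4q)}\rfloor$. For large $N$,

$$
4D^2(qD^2)^q=4q^qD^{2q+2}\le\delta^{-1/4}\,\delta^{-3/4}=1/\delta.
$$

So (7) holds when the formula is unsatisfiable. The network has size $N^{O(1)}$, and Proposition 4 gives the gap

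$$
\frac D{32q}\ge N^{1/(\log\log N)^{\alpha+2}}.
$$

For large $N$, this exceeds $m^{1/(\log\log m)^{\alpha+3}}$.

**(b)** Take $q=2$ and $D=\lceil\log_2N\rceil$. For $j\le D$, apply result 2 with $\epsilon_j=1/(8\lceil j^{1/\beta}\rceil)$, and repeat the game $24\beta$ times in parallel. Each constraint then allows at most $C^j$ tuples, for a constant $C$. By result 3, in the unsatisfiable case the value is at most $(4\epsilon_j)^{6\beta}\le1/(64j^6)$. All these games are built in polynomial time.

Let $M$ be their largest number of constraints, and form $\Gamma_j$ by listing the constraints of game $j$ cyclically until there are $M$. This at most doubles the value. The bound $1/(16j^6)$ required by (7) therefore holds.

It remains to bound the numbers. From (6) and $F_{i-j}\ge B$,

$$
F_i\le(q+1)\sum_{j=1}^iC^jF_{i-j}=3\sum_{j=1}^iC^jF_{i-j}.
$$

Since $3\sum_{j\ge1}4^{-j}=1$, induction gives $F_i\le(4C)^iB$. Thus $d=MF_D=N^{O(1)}$, and all capacities are at most $d+W+\tau=N^{O(1)}$.

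Finally, add unit-capacity arcs from $s$ to new dead-end nodes until $m$ is at least the largest capacity. This leaves $\theta^*$ unchanged and keeps $m=N^{O(1)}$. The gap $D/64$ is then at least $c_2\log m$ for a constant $c_2>0$. ∎
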